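\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\nep}{NEP}
\DeclareMathOperator{\Rgnep}{RGNEP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{When is Rosen's generalized Nash game a classical game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Rosen's generalized Nash game with a compact convex shared constraint $X\subset\R^n$. We determine when there are independent strategy sets and a continuous outcome map into $X$, both depending only on $X$, whose Nash equilibrium outcomes are exactly the generalized Nash equilibria for all continuous objectives that are quasi-convex in the player's own variable. With two players this happens only if $X$ is a product. With three or more players it is always possible, with closed convex strategy sets in a separable Hilbert space. In that case the strategy sets can be taken compact if and only if the constraint maps are lower semicontinuous, and closed in Euclidean spaces if and only if lower semicontinuity holds on each of countably many closed pieces of $X$. If $X$ is semialgebraic with non-empty interior, there is a semialgebraic reduction in which the size of a strategy does not grow with the number of players. Finally, non-compact reductions can be chosen to have no spurious mixed equilibria, while compact ones cannot if $X$ has non-empty interior and is not a product.
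\end{abstract}

\noindent{\bf Keywords:} Generalized Nash games, Shared constraints, Game forms, Lower semicontinuity.

\noindent{\bf MSC (2020):} 91A10, 91B03, 49J53.

\section{Introduction}

In a classical Nash game \cite{Nash} each player chooses from a fixed set, and every combination of choices is allowed. In the generalized Nash equilibrium problem (GNEP) of Arrow and Debreu \cite{AD}, the choices open to a player depend on those of the rivals. Rosen \cite{Rosen} singled out the case in which the joint choice must lie in one compact convex set $X$, which we call the RGNEP. An old objection to these models is that nobody could play them: in order to know what is feasible, each player must already know what the others do. For this reason they are also called pseudo-games \cite{Ichiishi,FK}. Assigning an infinite loss to infeasible profiles does not remove the difficulty, because it creates infeasible equilibria, see for instance \cite{Goktas}.

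Calder\'on and Cotrina \cite{CC} reduced the RGNEP to a classical game between two artificial players, one of whom minimizes the sum of the objectives. They observed that this reduction loses equilibria and that the sum does not respect quasi-convexity. They also recalled that Rosen's constraint maps need not be lower semicontinuous, as the theorem of Arrow and Debreu requires. Other reformulations recover more equilibria, at a price. Exact penalization \cite{BaPang} alters the losses and relies on error bounds or constraint qualifications. Parametrized variational inequalities \cite{NTF} replace the game by a family of problems and use convexity and differentiability.

We look for a reduction that keeps the players, keeps their objectives, and neither loses nor creates equilibria. Each player receives a fixed strategy set, and a continuous map turns every profile of strategies into a point of $X$. These rules may depend on $X$, but not on the objectives. We will determine exactly when such rules exist (see Theorem \ref{main}). With two players they exist only if $X$ is a product. With three or more players they always exist, and they work for arbitrary objectives. Lower semicontinuity, which is not needed for the existence of equilibria \cite{Rosen,BCC}, then turns out to be the necessary and sufficient condition for the strategy sets to be compact. A piecewise version of it plays the same role for closed sets in Euclidean spaces. We will also see that a GNEP with a closed feasible set can have such a reduction only if its constraints are shared (see Proposition \ref{shared}).

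Two further questions are natural. The first is whether each player has to describe the whole profile. For a semialgebraic $X$ with non-empty interior and at least three players, each controlling at most $d$ variables, we will give a semialgebraic reduction with at most $3d+2$ variables per player (see Theorem \ref{small}). The second is whether randomization creates new outcomes. It does not in our general non-compact reduction (see Theorem \ref{cce}). It does in every compact reduction, as soon as $X$ has non-empty interior and is not a product (see Theorem \ref{nomixed}).

In the language of mechanism design, our problem is the Nash implementation of the equilibrium correspondence of the RGNEP, and we borrow several devices from that theory. The treatment of a lone dissenter, the contest for the largest number and the use of contingent plans against mixed strategies belong to the line of work of Maskin \cite{Maskin} and Moore and Repullo \cite{MR}. If no topological requirement is made, their methods readily give a reduction for three or more players. Modulo games and reports about neighbours appear in Saijo \cite{Saijo} and McKelvey \cite{McKelvey}. The two-player obstruction is of the type found in \cite{HS,MR}. Continuous outcome maps were constructed for constrained Walrasian allocations by Postlewaite and Wettstein \cite{PW}, and studied for effectivity functions by Keiding and Peleg \cite{KP}. Jackson \cite{Jackson} pointed out that finite mechanisms may be unable to avoid unwanted mixed equilibria. To our knowledge, the continuous reductions of the RGNEP given here, the conditions that characterize them and the impossibility theorem in mixed strategies are new.

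Section \ref{prelim} collects the facts we need about the sections of a convex set. Section \ref{reductions} defines the reductions, states the main theorem and proves its necessity parts. Section \ref{constructions} contains the constructions, and Section \ref{mixed} treats mixed strategies.

\section{Definitions, notation and preliminary results}\label{prelim}

The set of players is $N=\{1,\dots,p\}$, with $p\geq2$. Player $\nu$ controls a block $x^\nu\in\R^{n_\nu}$, $n_\nu\geq 1$, of the vector $x=(x^\nu,x^{-\nu})\in\R^n$. Norms are Euclidean, $s^+=\max\{s,0\}$, and $P_C$ is the nearest point projection onto a non-empty closed convex set $C$.

Throughout, $X$ is a non-empty, compact and convex subset of $\R^n$. We write $K_\nu$ and $D_\nu$ for its images under $x\mapsto x^\nu$ and $x\mapsto x^{-\nu}$, and $K=\prod_\nu K_\nu$. We say that $X$ is a \emph{product} if $X=K$. The \emph{constraint maps} $X_\nu:D_\nu\tos K_\nu$ and the \emph{section maps} $S_\nu:X\tos X$ are
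\[
X_\nu(x^{-\nu}):=\{y\in\R^{n_\nu}:(y,x^{-\nu})\in X\},\qquad
S_\nu(x):=\{w\in X:w^{-\nu}=x^{-\nu}\}.
\]
They have compact graphs and non-empty convex values.

A set-valued map $B:Y\tos\R^k$ on a metric space is \emph{lower semicontinuous} at $y$ if $\dist(w,B(y_j))\to0$ whenever $y_j\to y$ and $w\in B(y)$. The set $X$ is said to be:
\begin{itemize}
\item \emph{regular}, if every $X_\nu$ is lower semicontinuous on $D_\nu$;
\item \emph{piecewise regular}, if it is a countable union of closed sets $F_k$ such that every restriction $S_\nu|_{F_k}$ is lower semicontinuous.
\end{itemize}
Regularity is equivalent to the lower semicontinuity of all the maps $S_\nu$ on $X$, because every convergent sequence in $D_\nu$ has a subsequence that lifts to a convergent sequence in $X$.

\begin{example}\label{examples}
Polytopes are regular \cite{Ponstein}. Now take three players with one variable each, and a dense sequence $(c_k)_{k\geq1}$ of distinct points of the unit circle $C\subset\R^2$. Consider the compact convex sets
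\[
X'=\co\big((C\times\{0\})\cup\{(c_1,1)\}\big),\qquad
X''=\co\big((C\times\{0\})\cup\{(c_k,1/k):k\geq1\}\big).
\]
For $X'$, which is a variant of \cite[Example 3.6]{CC}, we have $X_3(c_1)=[0,1]$ and $X_3(c)=\{0\}$ for every other $c\in C$. So $X'$ is not regular. It is semialgebraic, hence piecewise regular by Proposition \ref{lift} below. For $X''$ we have $X_3(c_k)=[0,1/k]$ and $X_3(c)=\{0\}$ for every other $c\in C$. By Baire's theorem, any countable closed cover of $X''$ has a member containing an arc of $C\times\{0\}$, and $S_3$ is not lower semicontinuous on any arc. So $X''$ is not piecewise regular.
\end{example}

We will use the following special case of Berge's maximum theorem \cite[Theorem 17.31]{AB}.

\begin{proposition}[Berge]\label{berge}
Let $Y$ be a metric space and let $B:Y\tos X$ be lower semicontinuous, with closed graph and non-empty convex values. Then $(y,z)\mapsto P_{B(y)}(z)$ is continuous on $Y\times\R^n$.
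\end{proposition}

A continuous map from a closed subset of a metric space into $X$ extends continuously to the whole space: apply Tietze's theorem to each coordinate and compose with $P_X$. We also need three facts from \cite[Chapter 2]{BCR}. A set defined by a first-order formula with semialgebraic data is semialgebraic. A non-empty semialgebraic set $A$ satisfies $\dim\overline A=\dim A$ and $\dim(\overline A\setminus A)<\dim A$. A continuous semialgebraic function on a closed semialgebraic subset of $\R^k$ has a continuous semialgebraic extension to $\R^k$.

The next result says that the sections become lower semicontinuous once each point of $X$ carries a suitable label.

\begin{proposition}\label{lift}
There are a separable Hilbert space $E$ and a closed set $Z\subset X\times E$ such that
\begin{enumerate}
\item for each $x\in X$ there is $e\in E$ with $(x,e)\in Z$;
\item for each $\nu\in N$ the map $(x,e)\mapsto S_\nu(x)$ is lower semicontinuous on $Z$.
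\end{enumerate}
If $X$ is piecewise regular, one can take $E=\R$. If $X$ is semialgebraic, then it is piecewise regular and one can take $E=\R$ and $Z$ semialgebraic.
\end{proposition}

\begin{proof}
Fix an integer $j\geq1$. Given non-empty finite sets $G_1,\dots,G_p\subset\mathbb Q^n$, consider the points $x\in X$ such that, for every $\nu$,
\[
\dist(w,G_\nu)<1/j\ \text{ for all }w\in S_\nu(x),\qquad
\dist(y,S_\nu(x))\leq1/j\ \text{ for all }y\in G_\nu .
\]
Since the graph of $S_\nu$ is compact, the first condition defines an open subset of $X$ and the second a closed one. These points therefore form a countable union of closed sets. There are countably many choices of $(G_\nu)$, and each $x\in X$ satisfies the conditions for one of them. Hence $X$ has a closed cover $(F_{j,k})_{k\in\N}$ such that
\begin{equation}\label{osc}
\dist(w,S_\nu(x'))\leq2/j\quad\text{for all }x,x'\in F_{j,k},\ \nu\in N,\ w\in S_\nu(x).
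\end{equation}
Let $E$ have the orthonormal basis $(\epsilon_{j,k})$. For a sequence $\alpha=(\alpha_j)_{j\geq 1}$ in $\N$ put $\iota(\alpha)=\sum_j2^{-j}\epsilon_{j,\alpha_j}$, and define
\[
Z:=\{(x,\iota(\alpha)):x\in F_{j,\alpha_j}\text{ for all }j\}.
\]
If $\alpha_j\neq\alpha'_j$, then $\|\iota(\alpha)-\iota(\alpha')\|\geq2^{-j}$. So along a sequence in $Z$ that converges in $X\times E$, each $\alpha_j$ is eventually constant. It follows that the limit lies in $Z$, and \eqref{osc} gives part 2. Part 1 is clear.

If $X$ is piecewise regular, with closed pieces $F_k$, take $Z=\bigcup_kF_k\times\{k\}$.

Finally, let $X$ be semialgebraic and let $F\subset X$ be non-empty, closed and semialgebraic. The set $H$ of points at which some $S_\nu|_F$ is not lower semicontinuous is semialgebraic. By \eqref{osc}, it is contained in the union of the boundaries, relative to $F$, of the closed sets $F\cap F_{j,k}$. By Baire's theorem $F\setminus H$ is dense in $F$, and so $\dim\overline H<\dim F$. Iterating, we obtain closed semialgebraic sets $X=F_0\supset\dots\supset F_l\supsetneq F_{l+1}=\emptyset$ such that the restriction of each $S_\nu$ to $F_i\setminus F_{i+1}$ is lower semicontinuous. These differences are countable unions of closed sets, so $X$ is piecewise regular. Let $Z_i$ be the graph of $1/\dist(\cdot,F_{i+1})$ over $F_i\setminus F_{i+1}$ for $i<l$, and let $Z_l=F_l\times\{0\}$. The sets $Z_i$ are closed, disjoint and semialgebraic, and their union has the required properties.
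\end{proof}

\section{Reductions of Rosen's game}\label{reductions}

Let $\theta=(\theta_\nu)_{\nu\in N}$ be a family of loss functions $\theta_\nu:\R^n\to\R$. A point $x\in X$ is a \emph{generalized Nash equilibrium} if it minimizes $\theta_\nu$ on $S_\nu(x)$ for every $\nu$. The set of these points is denoted by $\Rgnep(\theta,X)$. We call $\theta$ \emph{admissible} if each $\theta_\nu$ is continuous, and quasi-convex in $x^\nu$. Bueno, Calder\'on and Cotrina \cite{BCC} proved that $\Rgnep(\theta,X)$ is non-empty for admissible $\theta$.

A \emph{game form} for $X$ consists of non-empty metric spaces $M_\nu$, $\nu\in N$, and a continuous \emph{outcome map}
\[
g:M=\prod_{\nu\in N}M_\nu\to X.
\]
Together with $\theta$ it defines a classical game, in which player $\nu$ chooses $m^\nu\in M_\nu$ freely and suffers the loss $\theta_\nu(g(m))$. We write $\nep(\theta\circ g)$ for its set of Nash equilibria, and we are interested in the identity
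\begin{equation}\label{exact}
g\big(\nep(\theta\circ g)\big)=\Rgnep(\theta,X).
\end{equation}
The game form is said to be:
\begin{itemize}
\item \emph{exact}, if \eqref{exact} holds for every admissible $\theta$;
\item \emph{universal}, if \eqref{exact} holds for every $\theta$, with no continuity or convexity assumption;
\item \emph{compact} (resp. \emph{$\sigma$-compact}), if every $M_\nu$ is compact (resp. a countable union of compact sets).
\end{itemize}
Closed subsets of Euclidean spaces are $\sigma$-compact. If $X$ is a product, the identity map of $K$ is a compact universal form. Our main result describes the general case.

\begin{theorem}\label{main}
Let $X\subset\R^n$ be non-empty, compact and convex. If $p=2$, an exact game form exists if and only if $X$ is a product. If $p\geq3$, the following hold.
\begin{enumerate}
\item There is a universal form whose strategy sets are closed convex subsets of a separable Hilbert space.
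\item There is a $\sigma$-compact exact form if and only if $X$ is piecewise regular. In that case there is a universal form with closed convex strategy sets in $\R^{n+2}$.
\item There is a compact exact form if and only if $X$ is regular. In that case there is a universal form with compact convex strategy sets in $\R^{n+1}$.
\end{enumerate}
\end{theorem}

By Example \ref{examples}, the three levels are distinct already for three players with one variable each. The proof rests on the \emph{attainable sets}
\[
A_\nu(m):=\{g(\tilde m^\nu,m^{-\nu}):\tilde m^\nu\in M_\nu\}.
\]
Note that $m\in\nep(\theta\circ g)$ means that $g(m)$ minimizes $\theta_\nu$ on $A_\nu(m)$ for every $\nu$. We call $m$ \emph{tight} if $A_\nu(m)\subset S_\nu(g(m))$ for every $\nu$, that is, if no player can alter the part of the outcome that belongs to the rivals.

\begin{proposition}\label{criterion}
Let $g:M\to X$ be a game form.
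\begin{enumerate}
\item Assume that every point of $X$ is the outcome of a tight profile, and that $S_\nu(g(m))\subset A_\nu(m)$ for all $m$ and $\nu$. Then the form is universal.
\item Assume that the form is exact. Then every point of $X$ is the outcome of a tight profile, and $S_\nu(g(m))\subset\overline{A_\nu(m)}$ for all $m$ and $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If $m$ is a Nash equilibrium, then $g(m)$ minimizes $\theta_\nu$ on $A_\nu(m)$, hence on $S_\nu(g(m))$. If $x\in\Rgnep(\theta,X)$, then any tight profile with outcome $x$ is a Nash equilibrium.

2. Given $x\in X$, take $\theta_\nu(w)=-\|w^{-\nu}-x^{-\nu}\|$. This function does not depend on $w^\nu$, so $\theta$ is admissible and $x\in\Rgnep(\theta,X)$. A Nash equilibrium with outcome $x$ is then tight.

Next, suppose that $y\in S_\nu(g(m))$ and $r=\dist(y,A_\nu(m))>0$. Take $\theta_\nu(w)=\min\{\|w-y\|,r\}$ and $\theta_\mu=0$ for $\mu\neq\nu$. This family is admissible, and $m$ is a Nash equilibrium because $\theta_\nu=r$ on $A_\nu(m)$. But $\theta_\nu(y)=0$, so $g(m)\notin\Rgnep(\theta,X)$, a contradiction.
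\end{proof}

We can now prove the necessity statements in Theorem \ref{main}. The first one uses only linear objectives and no continuity.

\begin{proposition}\label{two}
Let $p=2$. If a game form satisfies \eqref{exact} for all linear $\theta_1,\theta_2$, then $X$ is a product.
\end{proposition}

\begin{proof}
Fix $q=(q^1,q^2)\in\R^n$ and take $\theta_1(w)=\langle q^2,w^2\rangle$ and $\theta_2(w)=\langle q^1,w^1\rangle$. Then $\Rgnep(\theta,X)=X$. So there are Nash equilibria $m$ and $\hat m$ such that $g(m)$ maximizes $\theta_1$ on $X$ and $g(\hat m)$ maximizes $\theta_2$ on $X$. The point $g(\hat m^1,m^2)$ belongs to $A_1(m)\cap A_2(\hat m)$, and therefore maximizes both functions. Hence $\max_X\langle q,\cdot\rangle=\max_K\langle q,\cdot\rangle$. Since $q$ is arbitrary, $X=K$.
\end{proof}

\begin{proposition}\label{necessity}
If $X$ has a compact (resp. $\sigma$-compact) exact form, then it is regular (resp. piecewise regular).
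\end{proposition}

\begin{proof}
The set $T$ of tight profiles is defined by the equations $g(\tilde m^\nu,m^{-\nu})^{-\nu}=g(m)^{-\nu}$, for $\nu\in N$ and $\tilde m^\nu\in M_\nu$. So it is closed, and $g(T)=X$ by Proposition \ref{criterion}. It suffices to show that, for each compact $L\subset M$, the restriction of $S_\nu$ to the compact set $F=g(T\cap L)$ is lower semicontinuous.

Otherwise there are $x_j\to x$ in $F$, $y\in S_\nu(x)$ and $\varepsilon>0$ with $\dist(y,S_\nu(x_j))\geq\varepsilon$ for all $j$. Write $x_j=g(m_j)$ with $m_j\in T\cap L$. We may assume that $m_j\to m$, and then $g(m)=x$. By Proposition \ref{criterion} there is $\tilde m^\nu$ with $\|g(\tilde m^\nu,m^{-\nu})-y\|<\varepsilon$. The points $g(\tilde m^\nu,m_j^{-\nu})$ lie in $S_\nu(x_j)$ by tightness, and they converge to $g(\tilde m^\nu,m^{-\nu})$. This is a contradiction.
\end{proof}

Our last result in this section explains why we consider only shared constraints. In a general GNEP, player $\nu$ has a set $Y_\nu\subset\R^{n_\nu}$ and a constraint map $\Gamma_\nu:\prod_{\mu\neq\nu}Y_\mu\tos Y_\nu$. The feasible set $F$ consists of the profiles with $x^\nu\in\Gamma_\nu(x^{-\nu})$ for all $\nu$. An equilibrium is a point $x\in F$ such that each $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ on $\Gamma_\nu(x^{-\nu})$.

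\begin{proposition}\label{shared}
Assume that $F$ is closed and that there is a map $g:\prod_\nu M_\nu\to\R^n$ such that, for every admissible $\theta$, the set $g(\nep(\theta\circ g))$ is the equilibrium set of the GNEP. Then
\[
\Gamma_\nu(x^{-\nu})=\{y:(y,x^{-\nu})\in F\}\quad\text{for all }x\in F\text{ and }\nu\in N.
\]
\end{proposition}

\begin{proof}
The inclusion $\supset$ holds by definition. Taking $\theta=0$ we get $g(M)=F$. Suppose that $x\in F$, $y\in\Gamma_\nu(x^{-\nu})$ and $z=(y,x^{-\nu})\notin F$. Take $\theta_\nu(w)=\min\{\|w-z\|,\dist(z,F)\}$ and $\theta_\mu=0$ for $\mu\neq\nu$. All losses are constant on $F$, so every $m$ is a Nash equilibrium and $x$ must be an equilibrium of the GNEP. But $\theta_\nu(z)<\theta_\nu(x)$.
\end{proof}

\begin{remark}\label{rem1}
We add two comments on the scope of these obstructions.
\begin{enumerate}
\item Regularity remains necessary if one changes the players and their losses, as in \cite{CC}. For $q\in\R^n$ let $\theta^q_\nu(w)=-\langle q^\nu,w^\nu\rangle$. Consider a classical game with finitely many players and fixed compact metric strategy sets, whose losses and outcome map are continuous functions of $(q,m)$. Suppose that its equilibrium outcomes are $\Rgnep(\theta^q,X)$ for every $q$. Then
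\[
G=\{(q,x):\|q\|\leq1,\ x\in\Rgnep(\theta^q,X)\}
\]
is compact. If $X$ is not regular, there are $u_j\to u$ in some $D_\nu$ and $y\in X_\nu(u)$ such that $y_j=P_{X_\nu(u_j)}(y)$ satisfies $\|y-y_j\|\geq\varepsilon>0$. Let $q_j^\nu=(y-y_j)/\|y-y_j\|$ and $q_j^{-\nu}=0$. Then $(q_j,(y_j,u_j))\in G$, but a cluster point $(q,(\bar y,u))$ satisfies $\langle q^\nu,y-\bar y\rangle\geq\varepsilon$ and is not in $G$. So on a non-regular set no reduction of this kind yields exactly the equilibrium set.

\item One cannot ask the reduced game to be quasi-convex. Suppose that an exact form has convex strategy sets in normed spaces, and that $\theta_\nu\circ g$ is quasi-convex in $m^\nu$ for all $\nu$ and all admissible $\theta$. If $g(\cdot,m^{-\nu})^{-\nu}$ were not constant on some segment, it would take a value $u$ different from its values at both ends, and $\theta_\nu(w)=-\|w^{-\nu}-u\|$ would contradict quasi-convexity. Hence $g(m)^\mu$ depends only on $m^\mu$, and $X=g(M)$ is a product.
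\end{enumerate}
\end{remark}

\section{Construction of the game forms}\label{constructions}

In this section $p\geq3$. The three constructions follow one plan. The players report a point of $X$. If all the rivals of $\nu$ agree on $x$, then $\nu$ can obtain exactly the points of $S_\nu(x)$. If they do not, $\nu$ may be able to obtain more, but the attainable set is always a union of whole sections.

\subsection{Compact strategy sets}

With compact strategy sets the attainable sets vary continuously. So they have to grow gradually with the disagreement among the rivals.

\begin{theorem}\label{compact}
Assume that $p\geq3$ and that $X$ is regular. Then there is a universal form with $M_\nu=X\times[0,p+2]$ for every $\nu$.
\end{theorem}

\begin{proof}
Write $m^\nu=(z_\nu,t_\nu)$. For each $\nu$ fix two distinct players $i=i(\nu)$ and $k=k(\nu)$ in $\{1,2,3\}\setminus\{\nu\}$, and define
\[
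r_\nu:=\|z_i-z_k\|+\diam(X)\sum_{\mu\neq\nu}t_\mu,\qquad
B_\nu(m^{-\nu}):=\{w\in X:\|w^{-\nu}-z_i^{-\nu}\|\leq r_\nu\}.
\]
The map $B_\nu$ has closed graph and non-empty convex values, and $w\in B_\nu(m^{-\nu})$ implies $S_\nu(w)\subset B_\nu(m^{-\nu})$.

We claim that $B_\nu$ is lower semicontinuous. Let $m_j\to m$ and $w\in B_\nu(m^{-\nu})$. Let $c_j\in D_\nu$ and $\rho_j$ be the centre and the radius that define $B_\nu(m_j^{-\nu})$, and let $u_j$ be the projection of $w^{-\nu}$ onto the closed ball with this centre and radius. Then $u_j$ lies on the segment $[c_j,w^{-\nu}]\subset D_\nu$, and
\[
\|u_j-w^{-\nu}\|=(\|w^{-\nu}-c_j\|-\rho_j)^+\to0.
\]
By regularity there are $y_j\in X_\nu(u_j)$ with $y_j\to w^\nu$. Since $(y_j,u_j)\in B_\nu(m_j^{-\nu})$, the claim follows.

Let $b:=P_X(\med(z_1,z_2,z_3))$, where the median is taken in each coordinate. The median of three numbers lies between any two of them, and $P_X$ is non-expansive. Hence $\|b-z_i\|\leq\|z_k-z_i\|$, and $b\in B_\nu(m^{-\nu})$ for every $\nu$. Next, put
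\[
\lambda_\nu:=\min\{1,(t_\nu-1)^+\}\cdot\Big(1-\dist\big(t_1+\dots+t_p,\ \nu+p\mathbb Z\big)\Big)^+ .
\]
The second factors add up to $1$, so $\sum_\nu\lambda_\nu\leq1$. We have $\lambda_\nu=0$ if $t_\nu\leq1$. Whatever the rivals do, some $t_\nu\in[2,p+2]$ gives $\lambda_\nu=1$. Define
\[
g(m):=\Big(1-\sum_{\nu\in N}\lambda_\nu\Big)b+\sum_{\nu\in N}\lambda_\nu P_{B_\nu(m^{-\nu})}(z_\nu).
\]
This map takes values in $X$, and it is continuous by Proposition \ref{berge}.

We show that $A_\nu(m)=B_\nu(m^{-\nu})$. Player $\nu$ obtains any $w\in B_\nu(m^{-\nu})$ by choosing $z_\nu=w$ and $\lambda_\nu=1$. Conversely, if $t_\mu\geq1$ for some $\mu\neq\nu$, then $B_\nu(m^{-\nu})=X$. Otherwise $\lambda_\mu=0$ for all $\mu\neq\nu$, whatever $\nu$ does, and the outcome is a convex combination of two points of $B_\nu(m^{-\nu})$.

It follows that $S_\nu(g(m))\subset A_\nu(m)$ for all $m$. If every player chooses $(x,0)$, the outcome is $x$ and every $r_\nu$ vanishes, so the profile is tight. Proposition \ref{criterion} applies.
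\end{proof}

\begin{example}
Calder\'on and Cotrina \cite[Remark 3.9]{CC} consider a two-player game on a triangle $X\subset\R^2$ with a segment of equilibria, of which their reduction finds one. By Proposition \ref{two}, the triangle has no exact form. Now add a third player who has nothing to decide, that is, replace $X$ by the polytope $X\times\{0\}$. Theorem \ref{compact} gives a compact form whose equilibrium outcomes are exactly that segment, whatever the objective of the new player may be.
\end{example}

\subsection{Non-compact strategy sets}

Without regularity, the players must also agree on a label from Proposition \ref{lift}. The maps $\psi_k$ in the next proof will matter only in Section \ref{mixed}.

\begin{theorem}\label{noncompact}
Assume that $p\geq3$, and let $E$ and $Z$ be as in Proposition \ref{lift}. Then there is a universal form with $M_\nu=X\times E\times[0,+\infty[$ for every $\nu$.
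\end{theorem}

\begin{proof}
Write $m^\nu=(z_\nu,e_\nu,t_\nu)$. Let $\Delta_\nu$ be the closed set of profiles $m^{-\nu}$ in which all the rivals of $\nu$ choose the same strategy $(x,e,0)$, with $(x,e)\in Z$. We call $x$ the \emph{agreed point}. Consider the closed subsets of $M$
\begin{equation}\label{CW}
\begin{aligned}
C_\nu&:=\{m:m^{-\nu}\in\Delta_\nu\},\\
W_\nu&:=\{m:t_\nu\geq1+\max_{\mu\neq\nu}t_\mu\ \text{ and }\ t_\nu\dist(m^{-\nu},\Delta_\nu)\geq1\}.
\end{aligned}
\end{equation}
The sets $W_\nu$ are pairwise disjoint. Moreover, $W_\nu$ does not meet $C_\nu$, and it does not meet $C_\mu$ for $\mu\neq\nu$, because $t_\nu=0$ there.

The space of continuous maps from $X$ to $X$ is separable in the uniform metric. Choose in it a sequence $(\psi_k)_{k\geq1}$ all of whose tails are dense. For $x,z\in X$ put $\psi(0,x,z)=z$ and $\psi(k,x,z)=\psi_k(x)$, and let $\psi(\cdot,x,z)$ be affine between consecutive integers. Define
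\[
g(m):=\begin{cases}
P_{S_\nu(x)}\big(\psi(t_\nu,x,z_\nu)\big),&m\in C_\nu\text{ with agreed point }x,\\
z_\nu,&m\in W_\nu .
\end{cases}
\]
If $m\in C_\nu\cap C_\mu$ with $\mu\neq\nu$, a third player takes part in both agreements. So all players choose the same $(x,e,0)$, and both formulas give $x$. By Propositions \ref{berge} and \ref{lift}, $g$ is continuous on each of the finitely many closed sets in \eqref{CW}, hence on their union. Extend it to a continuous map $g:M\to X$.

If $m\in C_\nu$ with agreed point $x$, then $A_\nu(m)=S_\nu(x)$, since each $w\in S_\nu(x)$ is obtained with $z_\nu=w$ and $t_\nu=0$. If $m\notin C_\nu$, then player $\nu$ reaches $W_\nu$ by taking $t_\nu$ large, so $A_\nu(m)=X$. In both cases $S_\nu(g(m))\subset A_\nu(m)$. For $(x,e)\in Z$, the profile in which everybody chooses $(x,e,0)$ is tight and has outcome $x$. Proposition \ref{criterion} applies.
\end{proof}

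\begin{proof}[Proof of Theorem \ref{main}]
For $p=2$, use Proposition \ref{two} and the identity map of $K$. For $p\geq3$, the necessity in parts 2 and 3 is Proposition \ref{necessity}. The forms in parts 1 and 2 come from Proposition \ref{lift} and Theorem \ref{noncompact}, and the form in part 3 from Theorem \ref{compact}.
\end{proof}

\subsection{Semialgebraic constraints}

So far each player reports all $n$ coordinates, which is unreasonable when there are many players. Since continuous maps can raise dimension, the size of a strategy is meaningful only in a tame class of outcome maps, and we use the semialgebraic one. The difficulty is that a player with few variables cannot attain all of $X$, and yet must attain the whole section through every outcome. We therefore keep the outcome in a low-dimensional family: it is the profile of the players' own claims, corrected in one block and then rescaled.

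\begin{theorem}\label{small}
Assume that $p\geq3$ and that $X$ is semialgebraic with non-empty interior. Let $d=\max_\nu n_\nu$. Then there is a universal form with $M_\nu=\R^{n_\nu+2d+2}$ and a semialgebraic outcome map.
\end{theorem}

\begin{proof}
After a translation, $0\in\inte X$. The gauge $\gamma(w)=\inf\{s>0:w\in sX\}$ is continuous and semialgebraic. Let $U$ be the set of vectors of $\R^n$ with at most one non-zero block. Define $Q:\R^n\to U$ by
\[
Q(u)^\nu:=\Big(1-\frac{\max_{\mu\neq\nu}\|u^\mu\|}{\|u^\nu\|}\Big)^+u^\nu,
\]
with $Q(u)^\nu=0$ if $u^\nu=0$. This map is continuous and semialgebraic, and it fixes the points of $U$. Define $J:\R\times\R^d\to\R^n$ by $J(e,y)^\mu:=(1-|e-\mu|)^+(y_1,\dots,y_{n_\mu})$. Its image contains $U$.

Write
\[
m^\nu=(a^\nu,a'_\nu,a''_\nu,e_\nu,t_\nu)\in\R^{n_\nu}\times\R^d\times\R^d\times\R\times\R,\qquad a=(a^1,\dots,a^p)\in\R^n .
\]
Let $Z\subset X\times\R$ be the semialgebraic set of Proposition \ref{lift}. To $(x,e)\in Z$ we associate the strategies
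\[
c_\nu(x,e):=(x^\nu,x^{\nu+1},x^{\nu+2},e,0),
\]
where indices are taken modulo $p$ and the second and third entries are padded with zeros. Each block of $x$ is reported by three different players. Let $\Delta_\nu$ be the image of $Z$ under the injective linear map $(c_\mu)_{\mu\neq\nu}$. It is closed and semialgebraic, and on it $(x,e)$ is a continuous function of $m^{-\nu}$. Define $C_\nu$ and $W_\nu$ by \eqref{CW}. As before, each $W_\nu$ is disjoint from all the other sets in \eqref{CW}. Put
\[
(u(m),s(m)):=\begin{cases}
\big(P_{S_\nu(x)}(a)-a,\ 1\big),&m\in C_\nu\text{ with agreed point }x,\\
\big(J(e_\nu,a'_\nu),\ \|a''_\nu\|\big),&m\in W_\nu .
\end{cases}
\]
If $m\in C_\nu\cap C_\mu$ with $\mu\neq\nu$, the two agreed points coincide, because each block is reported by a player other than $\nu$ and $\mu$. Then $a=x$, and both formulas give $(0,1)$. Thus $(u,s)$ is continuous and semialgebraic on a closed semialgebraic set. Extend it to $M$ with the same properties, and define
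\[
g(m):=\frac{a+Q(u(m))}{\max\{1,\ s(m),\ \gamma(a+Q(u(m)))\}}\in X .
\]

Let $m\in C_\nu$ with agreed point $x$. Then $a^{-\nu}=x^{-\nu}$, so $u(m)\in U$ and $g(m)=P_{S_\nu(x)}(a)$. Since $a^\nu$ is free, $A_\nu(m)=S_\nu(x)=S_\nu(g(m))$. In particular, the profile $(c_\nu(x,e))_{\nu\in N}$ is tight and has outcome $x$.

Now let $m\notin C_\nu$ and $w\in S_\nu(g(m))$. By construction, $g(m)=(a+u_0)/s_0$ with $u_0\in U$ and $s_0\geq1$. Let player $\nu$ switch to a strategy with
\[
\tilde a^\nu=s_0w^\nu-u_0^\nu,\qquad J(\tilde e_\nu,\tilde a'_\nu)=u_0,\qquad\|\tilde a''_\nu\|=s_0,
\]
and with $\tilde t_\nu$ so large that the new profile lies in $W_\nu$. The numerator of the outcome becomes $s_0w$. Since $\gamma(s_0w)\leq s_0$, the denominator is $s_0$. Hence $w\in A_\nu(m)$, and Proposition \ref{criterion} applies.
\end{proof}

\begin{remark}
When $X$ has non-empty interior, any semialgebraic exact form satisfies $\dim M_\nu\geq n_\nu$. Indeed, by Proposition \ref{criterion} some $\overline{A_\nu(m)}$ contains a section of dimension $n_\nu$, and semialgebraic maps do not raise dimension. So, if every player controls $d$ variables, the bound $3d+2$ is optimal up to a constant factor.
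\end{remark}

\section{Mixed strategies}\label{mixed}

A reduced game can really be played, so its players may also randomize. Let $g:M\to X$ be a game form with separable strategy sets, and let every $\theta_\nu$ be continuous. A Borel probability measure $\sigma$ on $M$ is said to be:
\begin{itemize}
\item a \emph{coarse correlated equilibrium}, if for all $\nu\in N$ and $\tilde m^\nu\in M_\nu$
\begin{equation}\label{CCE}
\int\theta_\nu(g(m))\,d\sigma(m)\leq\int\theta_\nu(g(\tilde m^\nu,m^{-\nu}))\,d\sigma(m);
\end{equation}
\item a \emph{mixed equilibrium}, if in addition it is a product $\sigma^1\otimes\dots\otimes\sigma^p$.
\end{itemize}

In the form of Theorem \ref{noncompact}, even the wider of these notions produces no new outcome.

\begin{theorem}\label{cce}
Assume that $p\geq3$, that $g$ is the form constructed in Theorem \ref{noncompact}, and that every $\theta_\nu$ is continuous. Then every coarse correlated equilibrium is concentrated on $\nep(\theta\circ g)$. In particular, its outcome lies in $\Rgnep(\theta,X)$ almost surely.
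\end{theorem}

\begin{proof}
Let $\sigma$ satisfy \eqref{CCE} and fix $\nu$. Let $y$ minimize $\theta_\nu$ on $X$. By the measurable maximum theorem \cite[Theorem 18.19]{AB}, there is a Borel map $\beta:X\to X$ such that $\beta(x)$ minimizes $\theta_\nu$ on $S_\nu(x)$. The function $v(m):=\min_{A_\nu(m)}\theta_\nu$ equals $\theta_\nu(\beta(x))$ if $m\in C_\nu$ with agreed point $x$, and it equals $\theta_\nu(y)$ if $m\notin C_\nu$.

Let $\varrho$ be the image of $\sigma|_{C_\nu}$ under the map that sends $m$ to its agreed point. By the theorems of Lusin and Tietze, for each $j\geq 1$ some continuous map from $X$ to $X$ coincides with $\beta$ outside a set of $\varrho$-measure at most $2^{-j}$. Choose $k_j\geq j$ such that $\psi_{k_j}$ is uniformly within $1/j$ of that map. By the Borel--Cantelli lemma, $\psi_{k_j}\to\beta$ $\varrho$-almost everywhere.

Consider the deviations $\tilde m_j^\nu=(y,0,k_j)$. For $\sigma$-almost every $m\in C_\nu$,
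\[
g(\tilde m_j^\nu,m^{-\nu})=P_{S_\nu(x)}(\psi_{k_j}(x))\to\beta(x).
\]
For every $m\notin C_\nu$ we have $g(\tilde m_j^\nu,m^{-\nu})=y$ when $j$ is large. By \eqref{CCE} and dominated convergence, $\int\theta_\nu\circ g\,d\sigma\leq\int v\,d\sigma$. Since $\theta_\nu\circ g\geq v$ everywhere, the two functions coincide almost surely. This holds for each $\nu$, so almost every $m$ is a Nash equilibrium.
\end{proof}

This proof depends on the possibility of naming ever larger numbers. We now show that some lack of compactness is unavoidable, even for very simple objectives. We call $\theta$ \emph{separable} if
\[
\theta_\nu(w)=f_\nu(w^\nu)+h_\nu(w^{-\nu})\quad\text{for every }\nu,
\]
with $f_\nu$ convex and $h_\nu$ continuous. The key is the following geometric fact. Under a genuinely shared constraint there is a zero-sum conflict in which one player, by committing first, would do strictly better than in any generalized Nash equilibrium.

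\begin{proposition}\label{first}
Assume that $X$ has non-empty interior and is not a product. Then, after renumbering the players, there are $\bar x\in X$, $\alpha>0$ and $\varphi:\R^n\to\R$ such that $\theta=(\varphi,-\varphi,0,\dots,0)$ is separable and
\[
\varphi\geq\alpha\ \text{ on }S_1(\bar x),\qquad\varphi\leq0\ \text{ on }\Rgnep(\theta,X).
\]
\end{proposition}

\begin{proof}
By a normal we mean a unit outer normal to $X$. We first note that, for a boundary point $w$ and $\zeta\in\R^n$,
\begin{equation}\label{inward}
\langle q',\zeta\rangle<0\text{ for all normals }q'\text{ at }w\ \Longrightarrow\ w+\tau\zeta\in\inte X\text{ for all small }\tau>0.
\end{equation}
Indeed, otherwise the half-line from $w$ in the direction $\zeta$ misses $\inte X$, and separation gives a normal $q'$ at $w$ with $\langle q',\zeta\rangle\geq0$.

The set $X$ is the intersection of its supporting half-spaces at the boundary points that have a unique normal \cite[Theorem 18.8]{Rockafellar}. If each of these normals had only one non-zero block, $X$ would be a product. So some boundary point $\bar x$ has a unique normal $q$ with, say, $q^1\neq0$ and $q^2\neq0$. We translate so that $\bar x=0$, and put $\eta=\min\{\|q^1\|,\|q^2\|\}/5$. Since limits of normals are normals, there is $R>0$ such that $\|q'-q\|<\eta$ for every normal $q'$ at every boundary point of norm less than $R$. We write $w=(w^1,w^2,v)$, where $v$ collects the remaining blocks, if any.

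\smallskip
\emph{Claim.} Let $w=(w^1,w^2,v)\in X$ with $\|w\|<R$, and let $a=(a^1,a^2,v)\in\inte X$. If $w^\nu=P_{X_\nu(w^{-\nu})}(a^\nu)$ for $\nu=1,2$, then $w=a$.

This is clear if $w\in\inte X$. Otherwise let $q'$ be a normal at $w$. Then $\langle q',a-w\rangle<0$, so $\langle q'^{\,\nu},a^\nu-w^\nu\rangle<0$ for some $\nu\in\{1,2\}$. The unit vector $\xi$ in the direction of $a^\nu-w^\nu$ therefore satisfies $\langle q^\nu,\xi\rangle<\eta$. Define $\zeta$ by $\zeta^\nu=\xi-q^\nu/(2\|q^\nu\|)$ and $\zeta^{-\nu}=0$. Then $\|\zeta\|\leq3/2$ and $\langle\zeta^\nu,\xi\rangle\geq1/2$. Every normal $q''$ at $w$ satisfies
\[
\langle q'',\zeta\rangle\leq\langle q,\zeta\rangle+\tfrac32\eta<\tfrac52\eta-\tfrac12\|q^\nu\|\leq0.
\]
By \eqref{inward}, for small $\tau>0$ the point $w^\nu+\tau\zeta^\nu$ lies in $X_\nu(w^{-\nu})$, and it is closer to $a^\nu$ than $w^\nu$ is. This contradiction proves the claim.

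\smallskip
Let $u^\nu=q^\nu/\|q^\nu\|^2$ for $\nu=1,2$. The vectors $(-u^1,0,0)$ and $(u^1,-2u^2,0)$ have inner product $-1$ with $q$, so \eqref{inward} applies to them at the origin. We can therefore choose, in this order:
\begin{itemize}
\item $c^1$ with $\|c^1\|<R/4$ and $(c^1,0,0)\in\inte X$;
\item $r\in\,]0,R/8[$ such that $(c^1,w^2,v)\in X$ whenever $\|w^2\|\leq r$ and $\|v\|\leq r$;
\item $s>0$ such that $a^1=su^1$ and $a^2=-2su^2$ satisfy $\|a^1\|<R/8$, $\|a^2\|<r/3$ and $(a^1,a^2,0)\in\inte X$;
\item $r'\in\,]0,r/3[$ such that $(a^1,a^2,v)\in\inte X$ whenever $\|v\|\leq r'$;
\item $\varepsilon>0$ with $\alpha:=\|a^1\|-\varepsilon\|a^2\|>0$, and $L>0$ with $Lr'\geq\max_{w\in X}\|w^1-a^1\|$.
\end{itemize}
Define
\[
\varphi(w):=\|w^1-a^1\|-\varepsilon\|w^2-a^2\|-L\big(\|w^2-a^2\|-\|a^2\|\big)^+-L\|v\|.
\]
Then $\theta=(\varphi,-\varphi,0,\dots,0)$ is separable. If $w\in S_1(0)$, then $\langle q^1,w^1\rangle\leq0$. Hence $\|w^1-a^1\|\geq\|a^1\|$ and $\varphi(w)\geq\alpha$.

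Finally, suppose that $w\in\Rgnep(\theta,X)$ and $\varphi(w)>0$. For $\nu=1,2$, the loss $\theta_\nu(\cdot,w^{-\nu})$ is a strictly increasing function of the distance to $a^\nu$, so $w^\nu=P_{X_\nu(w^{-\nu})}(a^\nu)$. By the choice of $L$ we have $\|v\|<r'$ and $\|w^2-a^2\|<\|a^2\|+r'$, whence $\|w^2\|<r$. So $c^1\in X_1(w^{-1})$, which gives $\|w^1\|\leq\|c^1\|+2\|a^1\|<R/2$. Thus $\|w\|<R$, and the claim yields $w^1=a^1$. But then $\varphi(w)\leq0$, a contradiction.
\end{proof}

We say that a game form is \emph{complete} if, for every separable $\theta$, each point of $\Rgnep(\theta,X)$ is the almost sure outcome of some mixed equilibrium. Exact forms are complete. The next result shows that one game defeats all compact complete forms at once.

\begin{theorem}\label{nomixed}
Assume that $X$ has non-empty interior and is not a product. There are a separable $\theta$ and $\kappa>0$, depending only on $X$, with the following property. Every compact complete form has a mixed equilibrium for $\theta$ whose outcome lies outside $\Rgnep(\theta,X)$ with probability at least $\kappa$.
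\end{theorem}

\begin{proof}
Take $\bar x$, $\alpha$, $\varphi$ and $\theta$ from Proposition \ref{first}, and let $\kappa=\alpha/\max_X\varphi$. Let $g$ be a compact complete form. For the separable losses $-\|w^{-\nu}-\bar x^{-\nu}\|$, the point $\bar x$ is a generalized Nash equilibrium. So it is the almost sure outcome of a mixed equilibrium $\sigma$ for these losses. By \eqref{CCE},
\begin{equation}\label{force}
\text{for each }\tilde m^1\in M_1,\quad g(\tilde m^1,m^{-1})\in S_1(\bar x)\ \text{ for $\sigma$-almost every }m.
\end{equation}
Define
\[
\Phi(m^1,m^2):=\int\varphi(g(m))\,d\sigma^3(m^3)\cdots d\sigma^p(m^p),
\]
with no integration if $p=2$. This function is continuous on the compact space $M_1\times M_2$. By Glicksberg's theorem \cite{Glicksberg}, the zero-sum game in which player 1 minimizes $\Phi$ and player 2 maximizes it has a mixed equilibrium $(\tau^1,\tau^2)$. The remaining players are indifferent under $\theta$, so $\tau=\tau^1\otimes\tau^2\otimes\sigma^3\otimes\dots\otimes\sigma^p$ is a mixed equilibrium for $\theta$. Since player 2 could use $\sigma^2$, it follows from \eqref{force} that
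\[
\int\varphi\circ g\,d\tau\ \geq\ \int\Phi\,d(\tau^1\otimes\sigma^2)\ \geq\ \alpha .
\]
Therefore $\tau(\{\varphi\circ g>0\})\geq\kappa$. On this event the outcome is not in $\Rgnep(\theta,X)$.
\end{proof}

\begin{corollary}\label{cormixed}
Assume that $X$ has non-empty interior. The following are equivalent.
\begin{enumerate}
\item There is a compact complete form in which, for every separable $\theta$, the outcome of every mixed equilibrium lies in $\Rgnep(\theta,X)$ almost surely.
\item $X$ is a product.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{nomixed} shows that 1 implies 2. If $X=K$, take the identity map. For separable $\theta$, its mixed equilibria are the product measures concentrated on $\prod_\nu\operatorname{arg\,min}_{K_\nu}f_\nu=\Rgnep(\theta,X)$.
\end{proof}

\begin{remark}
The assumption on the interior cannot simply be dropped. For three players and $X=\{(s,s,s):0\leq s\leq1\}$, all sections are singletons. So $X$ is regular and $\Rgnep(\theta,X)=X$ for every $\theta$, and the form of Theorem \ref{compact} satisfies part 1 of Corollary \ref{cormixed}.
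\end{remark}

\section*{Conclusions}

With at least three players, Rosen's game on a compact convex set is a classical game with the same players, the same objectives and the same equilibrium outcomes, under continuous rules that depend only on the shared constraint. With two players this is true only for product sets. For three or more players, the lower semicontinuity assumed by Arrow and Debreu decides whether the strategy sets can be compact, and its piecewise version decides whether they can be closed subsets of Euclidean spaces. If the constraint has non-empty interior and is not a product, mixed equilibria can be kept inside the equilibrium set only by giving up compactness. We have not determined the best constant in Theorem \ref{small}, nor the analogue of Corollary \ref{cormixed} for sets with empty interior.

\end{document}
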